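# A sharp sample size for SICA continuation under Gaussian designs, and its optimality among active-set algorithms

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Non-convex penalties such as SICA are usually fitted along a decreasing sequence of tuning parameters. We determine how many observations this strategy needs. Consider a standard Gaussian design with $p$ variables, Gaussian noise of level $\sigma$, and $s$ non-zero coefficients with magnitudes $b_1\ge\dots\ge b_s$, where $\log p\ll s\le p^{1-c}$. We give an explicit threshold $n_c$ that depends on $\sigma$ and on all the magnitudes. If $(1+\delta)n_c\le n\le p$, a polynomial-time working-set version of SICA continuation returns the oracle least squares estimator with probability tending to one. It uses a small shape parameter, a fine grid and a final refitting step, and requires a known $\sigma$ with $\log(2+b_1/\sigma)\le p^{o(1)}$. If $n\le(1-\delta)n_c$, every algorithm that ignores the columns it has not activated, and activates at most $np^{o(1)}$ of them, fails on some vector with asymptotically the same magnitudes, whatever its running time. For geometrically spaced magnitudes and low noise, $n_c$ is about $0.43\,s\log(p/s)$ at dynamic range 10 and about $(1+1/\nu)s$ at dynamic range $(p/s)^\nu$.

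**KEYWORDS** Active set; continuation; dynamic range; exact support recovery; SICA

## 1. Introduction

Consider the linear regression model

$$y=X\beta+\varepsilon,\tag{1}$$

where $X\in\mathbb R^{n\times p}$ has independent $N(0,1)$ entries and columns $X_i$, and $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $X$. The true model $\mathcal A=\{i:\beta_i\ne0\}$ has size $s$, and the non-zero magnitudes are $b_1\ge\dots\ge b_s$. The goal is to recover $\mathcal A$ exactly. The smooth integration of counting and absolute deviation (SICA) penalty of Lv and Fan [1] gives the criterion

$$Q(x)=\frac1{2n}\|y-Xx\|^2+\sum_ip_{\lambda,a}(x_i),\qquad p_{\lambda,a}(u)=\lambda\frac{(a+1)|u|}{a+|u|}.\tag{2}$$

Shi, Wu, Xu and Jiao [2] compute stationary points of (2) along a geometric sequence of values of $\lambda$, using the alternating direction method of multipliers (ADMM) or coordinate descent. They study exact support recovery by simulation, with a small $a$ and magnitudes spread log-uniformly over a dynamic range of 10. Their work raises two questions. How many observations does such a computed path save over the $L_1$ penalty? Could another penalty or path-following rule save more?

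For $L_1$ methods the sample size is known. Basis pursuit needs about $2s\log(p/s)$ noiseless observations whatever the magnitudes [3], and selection by the Lasso needs about $2s\log(p-s)$ [4]. Guarantees for non-convex continuation [5–8] rest on sparse eigenvalue or coherence conditions, which require at least the order $s\log(p/s)$. Ndaoud and Tsybakov [9] obtain polynomial-time exact recovery with unspecified constants. Fletcher and Rangan [10] show that about $2s\log(p-s)$ observations suffice for orthogonal matching pursuit at high signal-to-noise ratio.

Unequal magnitudes are known to help, for instance in reweighted $L_1$ minimization [11]. The closest earlier results concern sequential detection with a known ranking of the variables [12] and sparse superposition codes with a designed power allocation [13,14]. The ratio of the remaining energy to the next squared coefficient, which governs our threshold, appears in those works. Takeuchi [15] derives a squared-error threshold for Bayesian message passing with a known prior and sublinear sparsity. Barriers for algorithms include overlap gaps and low-degree bounds for binary coefficients [16,17], and bounds for a fixed number of first-order iterations in the proportional regime [18].

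Put $L=\log(p/s)$ and $R_j=\sigma^2+\sum_{i\ge j}b_i^2$, and define

$$n_1=\max_{j\le s}\Big\{j+\frac{2LR_j}{b_j^2}\Big\},\qquad n_2=s+\max_{j\le s}\frac{2\sigma^2\big(\sqrt{\log p}+\sqrt{\log(s-j+1)}\big)^2}{b_j^2},\qquad n_c=\max(n_1,n_2).\tag{3}$$

In $n_1$, the term $j$ pays for the variables already fitted, and the second term pays for detecting the next ones against what remains. The number $n_2$ pays for the last few decisions. It extends the classical boundaries in [19,20].

This paper makes two contributions. First, a working-set version of SICA continuation succeeds above $n_c$, knowing $\sigma$ but neither $s$ nor the magnitudes (Theorem 2.2). Second, below $n_c$ no active-set algorithm with at most $np^{o(1)}$ activations succeeds uniformly over vectors with nearly these magnitudes (Theorem 3.4). The lower bound uses no complexity conjecture and allows any number of iterations. To our knowledge, matching bounds of this kind were not previously available for arbitrary magnitudes and noise levels.

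Throughout, $p\to\infty$, the constants $c_0>0$ and $\delta\in(0,1/2]$ are fixed, and

$$\log p=o(s),\qquad s\le p^{1-c_0}.\tag{4}$$

Thus $L\asymp\log p$. We write 'w.h.p.' for 'with probability tending to one'.

Section 2 presents the algorithm and proves its guarantee. Section 3 proves the lower bound and discusses the cost and the dynamic range. Section 4 concludes.

## 2. SICA continuation on a working set

### 2.1. Methodology

Fix a decreasing factor $\mu\in(0.9,1)$ and an ADMM parameter $\rho\ge1$. We index the path by a level $t>0$ and take

$$0<a\le\frac t{\log p},\qquad\lambda=\frac{t^2}{2\rho(a+1)}.$$

Write $d(x)=X^T(y-Xx)/n$. A vector $x$ with support $S\subset W$ is *admissible on $W$ at level $t$* if

$$|x_i|\ge\frac t{2\rho}\ \text{ and }\ |d_i(x)|\le\frac{\rho t}{\log p}\quad(i\in S),\qquad|d_i(x)|\le\frac t{\sqrt\mu}\quad(i\in W\setminus S).\tag{5}$$

Call $W$ *proper* if $X_W$ has full column rank, $\|X_W\|\le3\sqrt n$, and $\mu\le\|X_i\|^2/n\le1/\mu$ for $i\in W$. Let $\mathbb T(z)$ be a minimizer of $\frac\rho2(u-z)^2+p_{\lambda,a}(u)$, applied coordinate-wise.

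**Lemma 2.1 (Admissible fits):** *Let $p$ be large and $W$ proper. For problem (2) restricted to $W$, the following vectors are admissible:*

1. *every KKT point in the sense of [2], that is, every solution of $x=\mathbb T(x+d(x)/\rho)$;*
2. *for $\rho=1$, every coordinate-wise minimizer;*
3. *for $\rho=10$, the first iterate $x^+=\mathbb T(x+d(x)/\rho)$ with $\|x^+-x\|\le t/(2\log p)$. It is reached from $x^0$ within $1+8Q(x^0)t^{-2}\log^2p$ steps.*

**Proof:** Suppose that $\theta$ minimizes $u\mapsto\frac c2(u-\theta)^2-d(u-\theta)+p_{\lambda,a}(u)$. The penalty is at most $t^2/(2\rho)$, so $\theta=0$ implies $|d|\le t\sqrt{c/\rho}$. If $\theta\ne0$, stationarity gives $d=\operatorname{sgn}(\theta)\,t^2a/\{2\rho(a+|\theta|)^2\}$. Comparison with $u=0$ then gives $a+|\theta|\ge t/\sqrt{c\rho}$, and hence $|d|\le ca/2$. Taking $c=\rho$ proves the first claim, and taking $c=\|X_i\|^2/n$ proves the second.

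For the third claim, these inequalities hold for $x^+$ with $c=\rho$ and $\tilde d=d(x)-\rho(x^+-x)$. On $W$ we have $\|d(x^+)-\tilde d\|\le\rho\|x^+-x\|$, which gives (5). Each step lowers $Q$ by at least $\frac{\rho-9}2\|x^+-x\|^2$, which bounds the number of steps. ■

A *solver* is a measurable rule that uses only $y$, $t$, $X_W$ and earlier fits. It returns a vector supported in $W$, which must be admissible when $W$ is proper. It need not find a global minimizer.

For a set $S$ with $|S|<n$, let $P_S$ be the projection onto the span of $X_S$, and put

$$r_S=(I-P_S)y,\qquad\kappa(S)=1-\frac{|S|}n,\qquad\eta(S)=\frac\sigma{\mu^3}\sqrt{\frac{2\log p}{n-|S|}}.$$

For $i\in S$, let $z_i(S)$ be the least squares coefficient of $X_i$ in the model $S$. For $i\notin S$, let $z_i(S)=X_i^Tr_S/(n-|S|)$.

> **Algorithm 1** SICA continuation with refitting
>
> **Input:** $\mu$, $\rho$, $\sigma>0$ and a solver. Set $g=0$, $W_0=S_0=\emptyset$, $\beta^0=0$, $r^0=y$ and $t_0=2\|y\|/\sqrt n$.
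>
> 1. While $t_g>\kappa(S_g)\eta(S_g)$:
>    - increase $g$ by one and set $t_g=\mu t_{g-1}$;
>    - set $W_g=W_{g-1}\cup\{i:|X_i^Tr^{g-1}|>nt_g\}$;
>    - compute $\beta^g$ by the solver on $W_g$ at level $t_g$, and let $S_g$ be its support and $r^g=y-X\beta^g$.
> 2. Set $G=g$, $S=S_G$ and $\eta=\eta(S_G)$. Repeat $S\leftarrow\{i:|z_i(S)|>\eta\}$ a total of $\lceil\log p\rceil$ times.
>
> A variable is *activated* when it first enters $W_g$ or $S$. Abort if $n$ variables have been activated.
>
> **Output:** The least squares fit on $S$.

Algorithm 1 differs from the procedure of [2] in two ways: the solver acts on a working set, and refitting replaces the information criterion. Working sets and stagewise admission are standard [21,22], and step 2 is a rescaled form of the active-set update in [7].

### 2.2. Convergence analysis

We use two standard facts.

**(G1)** For $k\le n$, all singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt n$, with probability at least $1-2e^{-x^2/2}$ [23, Theorem II.13].

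**(G2)** Take at most $n$ independent centred Gaussian pairs $(\xi_i,\xi_i')$ with all variances at most $v^2$. For $0<x\le1$, the sum $\sum\xi_i\xi_i'$ lies within $xnv^2$ of its mean with probability at least $1-2e^{-cx^2n}$, where $c>0$ is absolute. This is Bernstein's inequality [24, Theorem 2.8.1].

**Theorem 2.2 (Exact recovery):** *Assume (4), $\sigma>0$, $\log(2+b_1/\sigma)\le p^{o(1)}$ and*

$$(1+\delta)n_c\le n\le p,\qquad\mu^8(1+\delta)>1.$$

*Then, for any solver, Algorithm 1 returns the least squares estimator on $\mathcal A$ w.h.p. It does so with $s+o(n/\log p)$ activations and $G=O(\log p+\log(2+b_1/\sigma))$ stages. The same holds if the true noise level is below $\sigma$.*

The proof keeps the residual small relative to $t_g$. A small residual admits few false variables, and with few false variables every admissible fit again has a small residual.

**Proof:** Relabel the variables so that $|\beta_i|=b_i$ for $i\le s$. Put

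$$h=n/L,\qquad f=s/\log^2p,\qquad J(u)=\{i\le s:b_i\le u\}.$$

Then $h\to\infty$, $h=o(n)$ and $f=o(h)$. Constants depend only on $\delta,\mu,\rho,c_0$. All $o(\cdot)$ bounds are deterministic and uniform in $g$.

The assumption $n\ge(1+\delta)n_1$ gives $s\le n/(1+\delta)$ and

$$R_j\le\frac{hb_j^2(1-j/n)}{2(1+\delta)}.\tag{6}$$

Consequently, for every $u>0$,

$$\sum_{i\in J(u)}b_i^2\le\frac{hu^2}2,\qquad\sum_{i\in J(u)}b_i\le4hu.\tag{7}$$

The first bound is (6) at the smallest index of $J(u)$. It shows that each interval $(u/2,u]$ contains at most $2h$ magnitudes, and summing over dyadic intervals gives the second.

*Step 1: uniform events.* There are $e^{o(n)}$ sets $F\subset\mathcal A^c$ with $|F|\le f$. By (G1), w.h.p. the eigenvalues of $X_{\mathcal A\cup F}^TX_{\mathcal A\cup F}/n$ lie in $[\phi,9]$ for all of them, where $\phi>0$ is a constant. Also w.h.p., all $\|X_i\|^2/n$ lie in $[\mu,1/\mu]$, and

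$$\|\varepsilon\|\le2\sigma\sqrt n,\qquad b_1\le t_0\le3(\sigma+\sqrt s\,b_1).$$

Let $C_1$ be a constant, fixed in Step 3 using only these events. Call $U\subset\mathcal A$ *regular* if it differs in at most $C_1h$ elements from $\{j,\dots,s\}$ for some $j\le s+1$. Consider a regular $U$, a set $V\subset U$ with $|V|\le C_1h$, and $F$ as above. Put $S=(\mathcal A\setminus U)\cup F$ and $v^2=\sigma^2+\|\beta_U\|^2$.

We have $r_S=(I-P_S)(X_U\beta_U+\varepsilon)$, and $X_S$ is independent of $(X_U,\varepsilon)$. There are $e^{o(n)}$ triples $(U,V,F)$. Condition on $X_S$ and apply (G2) with $x\to0$ slowly. W.h.p., for all these triples,

$$\frac{\|r_S\|^2}n\le(\kappa(S)+o(1))v^2,\qquad\frac{\langle X_V\beta_V,r_S\rangle}n=\kappa(S)\|\beta_V\|^2+o(v^2).\tag{8}$$

*Step 2: false activations.* The loop stops once $t_g\le\sigma/n$. On the events above, $G$ is therefore at most a deterministic $\bar G=O(\log p+\log(2+b_1/\sigma))\le p^{o(1)}$. We shall prove the invariant

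$$\|r^g\|^2/n\le\mu^3ht_g^2/2.\tag{9}$$

We adapt the independence argument of [25] by removing one column at a time. For $l\notin\mathcal A$, run the algorithm without column $l$. Its residuals $\tilde r^g$ and the levels $t_g$ are independent of $X_l$. Put $l$ in $F^*$ if, for some $g\le\bar G$, the residual $\tilde r^{g-1}$ satisfies (9) at stage $g-1$ and $|X_l^T\tilde r^{g-1}|>nt_g$.

For each $g$, the Gaussian tail bounds this probability by $2e^{-n/(\mu h)}=2(s/p)^{1/\mu}$. Hence

$$E|F^*|\le2\bar Gs(s/p)^{1/\mu-1}=o(f),$$

and w.h.p. $|F^*|\le f$. The runs with and without $l$ agree until $l$ is activated. So if (9) holds at all stages before $g$, then $W_g\subset\mathcal A\cup F^*$. In that case $W_g$ is proper and $|W_g|<n$.

*Step 3: a rough bound.* Inequality (9) holds at $g=0$ because $h\to\infty$. Suppose that it holds before stage $g$ and that this stage is executed. Write $t=t_g$, $\kappa_g=\kappa(S_g)$ and $U_g=\mathcal A\setminus S_g$. The loop did not stop at $g-1$, so

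$$\kappa_{g-1}\sigma^2\le\mu^4ht^2/2.\tag{10}$$

Since $\kappa_{g-1}\ge1-(s+f)/n$ is bounded below, $\sigma=O(t\sqrt h)$. Together with (9) and Step 1, this gives $\|\beta-\beta^{g-1}\|=O(t\sqrt h)$. In particular, $\|\beta_{\mathcal A\setminus W_g}\|=O(t\sqrt h)$.

Let $\Delta=\beta-\beta^g$ and $d=d(\beta^g)$. Then

$$\phi\|\Delta\|^2\le\|X\Delta\|^2/n\le\langle\Delta,d\rangle+6\sigma\|\Delta\|.$$

We split $\langle\Delta,d\rangle$ into three parts.

- On $S_g$, condition (5) gives $\|d_{S_g}\|\le\rho t\sqrt n/\log p=o(t\sqrt h)$.
- On $U_g\cap W_g$, the sum is at most $2t\|\beta_{U_g}\|_1\le2t(4hu+\|\Delta\|^2/u)$ by (7). We take $u=4t/\phi$.
- On $\mathcal A\setminus W_g$, the sum is at most $\|\beta_{\mathcal A\setminus W_g}\|\,\|d_{\mathcal A}\|\le O(t\sqrt h)(9\|\Delta\|+6\sigma)$.

It follows that $\|\Delta\|^2=O(ht^2)$.

Now compare $U_g$ with $J(t)$. Each $i\in U_g\setminus J(t)$ has $|\Delta_i|>t$. Each $i\in J(t)\setminus U_g$ has $|\beta_i^g|\ge t/(2\rho)$, so either $|\Delta_i|\ge t/(4\rho)$ or $t/(4\rho)<b_i\le t$. By (7), there are $O(h)$ such indices in all. The same argument applies to $U_{g-1}$.

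Choose $C_1$ so that both symmetric differences have size at most $C_1h$. Then $U_g$ and $U_{g-1}$ are regular. Moreover, $\kappa_g$ and $\kappa_{g-1}$ both equal $\kappa+o(1)$, where

$$\kappa=1-\frac{s-|J(t)|}n\ge\frac\delta{1+\delta}.$$

*Step 4: the sharp bound.* By (5),

$$\|r^g-r_{S_g}\|/\sqrt n\le\|d_{S_g}\|/\sqrt\phi=o(t\sqrt h),$$

and likewise at stage $g-1$. Thus (8) applies to $r^g$ and $r^{g-1}$, with errors $o(ht^2)$.

Put $u=t/(\mu\kappa)$. Split $U_g\setminus J(u)$ into its part $V_1$ inside $W_g$ and its part $V_2$ outside. Each has at most $C_1h$ elements, and $V_2\subset U_{g-1}$. On $V_1$ we have $|X_i^Tr^g|/n\le t/\sqrt\mu$, and on $V_2$ we have $|X_i^Tr^{g-1}|/n\le t$. For either set $V$, (8) therefore gives

$$\kappa\|\beta_V\|^2-o(ht^2)\le\frac t{\sqrt\mu}\|\beta_V\|_1\le\sqrt\mu\,\kappa\|\beta_V\|^2.$$

Hence

$$\|\beta_{U_g\setminus J(u)}\|^2=o(ht^2),\qquad\frac{\|r^g\|^2}n\le\kappa\Big(\sigma^2+\sum_{i\in J(u)}b_i^2\Big)+o(ht^2).\tag{11}$$

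If $J(u)$ is empty, (9) follows from (10) and (11). Otherwise $J(u)=\{j,\dots,s\}$. By (7), $|J(u)\setminus J(t)|=O(h)$, so $1-j/n=\kappa+o(1)$. Then (6) gives

$$\kappa R_j\le(1+o(1))\frac{ht^2}{2\mu^2(1+\delta)}\le(1+o(1))\frac{\mu^6ht^2}2.$$

Again (9) follows, which completes the induction.

*Step 5: the end of the path.* Put $\sigma_*=\sigma/\sqrt{n-s}$. The assumption $n\ge(1+\delta)n_2$ gives

$$b_j\ge\sqrt{1+\delta}\,\sigma_*\big(\sqrt{2\log p}+\sqrt{2\log(s-j+1)}\big).\tag{12}$$

Thus $t_0\ge b_s>\eta(\emptyset)$, and $G\ge1$. At stage $G$, the stopping rule yields

$$u\le(1+o(1))\mu^{-4}\sigma_*\sqrt{2\log p}<b_s.$$

So $J(u)$ is empty. By (11), $\|\beta_{U_G}\|^2=o(h\eta^2)$ and $|U_G|=o(h)$. In particular, $\eta=(1+o(1))\mu^{-3}\sigma_*\sqrt{2\log p}$.

Given $X_{\mathcal A}$, the errors $z_j(\mathcal A)-\beta_j$, $j\le s$, are centred Gaussian. Their variances are at most $(1+o(1))\sigma_*^2$ w.h.p., since the diagonal entries of $(X_{\mathcal A}^TX_{\mathcal A})^{-1}$ are reciprocals of $\chi^2_{n-s+1}$ variables. A union bound gives, w.h.p. for all $j\le s$,

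$$|z_j(\mathcal A)-\beta_j|\le(1+o(1))\sigma_*\big(\sqrt{2\log(s-j+1)}+\log^{1/4}p\big).$$

The columns outside $\mathcal A$ are independent of $r_{\mathcal A}$, so for them $|z_i(\mathcal A)|\le(1+o(1))\sigma_*\sqrt{2\log p}$ w.h.p. With (12), we obtain

$$\eta/\mu\le|z_i(\mathcal A)|\le2b_i\quad(i\in\mathcal A),\qquad|z_i(\mathcal A)|\le\mu\eta\quad(i\notin\mathcal A).\tag{13}$$

*Step 6: refitting.* Let $\omega_i=\max(|z_i(\mathcal A)|/\eta,1)$ and $e(S)=\sum_{i\in S\triangle\mathcal A}\omega_i^2$, so that $e(S)\ge|S\triangle\mathcal A|$. By Step 5, $e(S_G)\le k$ for a deterministic positive integer $k=o(h)$.

For $|D|\le2k$, put $H=\mathcal A\setminus D$ and

$$M=\frac{X_D^T(I-P_H)X_D}{n-s},\qquad v=\frac{X_D^T(I-P_H)y}{n-s}.$$

Since $k\log p=o(n)$, (G1) shows that w.h.p. $\|M-I\|=o(1)$ for all such $D$.

Suppose $S\triangle\mathcal A\subset D$, and put $B=S\cap D$, so that $S=H\cup B$. Regressing out $X_H$ gives

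$$z_B(S)=M_{BB}^{-1}v_B,\qquad z_{D\setminus B}(S)=\frac{n-s}{n-|S|}\big(v_{D\setminus B}-M_{D\setminus B,B}\,z_B(S)\big).$$

Thus $\|z_D(S)-v\|=o(1)\|v\|$. This also holds for $S=\mathcal A$, so

$$\|z_D(S)-z_D(\mathcal A)\|\le o(1)\,\eta\|\omega_D\|.$$

Now let $e(S)\le k$, and let $S^+$ be the updated set. Take any $E\subset S^+\triangle\mathcal A$ with $|E|\le k$, and put $D=(S\triangle\mathcal A)\cup E$. By (13), $|z_i(S)-z_i(\mathcal A)|\ge(1-\mu)\eta\omega_i$ for $i\in E$. Therefore

$$\|\omega_E\|^2\le o(1)\big(e(S)+\|\omega_E\|^2\big),$$

which gives $|E|\le\|\omega_E\|^2\le e(S)/3<k$. So $S^+\triangle\mathcal A$ has fewer than $k$ elements, and taking $E$ to be all of it gives $e(S^+)\le e(S)/3$.

After $\lceil\log p\rceil$ updates, $e(S)<1$ and hence $S=\mathcal A$. At most $s+f+k<n$ variables have been activated. ■

## 3. Comparison with other algorithms

### 3.1. Active-set algorithms

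Step 2 above used the fact that a column has no influence before it is activated. The same property yields the lower bound. It resembles stability of sample compression schemes [26], applied to columns instead of observations.

**Definition 3.1:** An *active-set algorithm with budget $N$* assigns to each $D\subset\{1,\dots,p\}$ and data $(y,X_D)$ a list of at most $N$ distinct elements of $D$, measurably and subject to the following rule.

> If the first $m$ entries of the list for $D$ lie in $D'\subset D$, then the list for $D'$ begins with the same $m$ entries.

Its selected model $\widehat{\mathcal A}$ is a subset of the list for $D=\{1,\dots,p\}$. The algorithm may know $b_1,\dots,b_s$ and $\sigma$. It may be randomized, in which case the rule must hold for each seed.

The list records variables in order of first activation, with simultaneous entries ordered by their scores. Algorithm 1 has budget $n$. The following also qualify when started at zero and stopped at $N$ activations:

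- orthogonal matching pursuit and stepwise regression;
- the Lasso homotopy;
- coordinate descent and iterative thresholding for separable penalties, with prescribed tuning sequences and step sizes.

Any computation on the activated columns is allowed, including exhaustive search.

Let $\mathcal B$ be the set of vectors with $s$ non-zero entries whose $i$th largest magnitude lies within $b_i/\log p$ of $b_i$ for every $i$. On $\mathcal B$, the threshold (3) varies only by a factor $1+o(1)$.

We use the following prior, indexed by an integer $k\ge0$. Choose distinct positions $\pi(1),\dots,\pi(s)$ uniformly, and set

$$\beta_{\pi(i)}=b_i(1+\xi_i/\log^2p)\quad(i\le k),\qquad\beta_{\pi(i)}=b_i\quad(i>k),$$

where the $\xi_i$ are independent $N(0,1)$. Then $\beta\in\mathcal B$ w.h.p., so it suffices to show failure under this prior. Write $Z_i=X_{\pi(i)}$ and

$$\Gamma(v)=vI_n+\frac1{\log^4p}\sum_{i\le k}b_i^2Z_iZ_i^T.$$

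Two observations will be used twice.

**(O1)** Suppose that $R_i/b_i^2=O(n/\log p)$ uniformly in $i<j$. Then all but $o(n)$ of the indices $i<j$ satisfy $b_i\ge b_j\log^3p$. Indeed, at most $4R_i/b_i^2$ indices $l\ge i$ have $b_l\ge b_i/2$, and $O(\log\log p)$ dyadic intervals cover $[b_j,b_j\log^3p]$.

**(O2)** Suppose that $|k/n-1|$ is bounded away from zero and $b_i\ge b_j\log^3p$ for $i\le k$. By (G1), w.h.p. $\Gamma(v)$ has $\min(k,n)$ eigenvalues of size at least $cnb_j^2\log^2p$, and its other eigenvalues equal $v$.

### 3.2. Lower bounds

**Proposition 3.2:** *Assume (4), $\sigma\ge0$ and $s\le N\le p^{1-c_1}$ for a fixed $c_1>0$. Put $\ell=\log(p/N)$ and suppose that*

$$n\le(1-\delta)\max_{j\le s}\{j+2\ell R_j/b_j^2\}.\tag{14}$$

*Then, for every active-set algorithm with budget $N$, the infimum over $\beta\in\mathcal B$ of the probability that its list contains $\mathcal A$ tends to zero.*

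**Proof:** An algorithm may ignore rows, so we take $n$ to be the largest integer satisfying (14). Then $s\le3n$ and $n/\ell\to\infty$.

*Step 1: the bottleneck.* Write $q_i=R_i/b_i^2$, and let $j$ be the first index with $n\le(1-\delta)(j+2\ell q_j)$. For $i<j$ we have $q_i\le n/\ell$. By (O1), the number $k_0$ of magnitudes at least $b_j\log^3p$ is $j-o(n)$. Since $n\le j+(2-\delta)\ell q_j-\delta n/2$, we get

$$n-k_0\le(2-\delta)\ell q_j-\delta n/3.\tag{15}$$

We choose $k<j$ so that $\Gamma=\Gamma(R_j)$ satisfies, w.h.p.,

$$\lambda_{\min}(\Gamma)\ge cnb_j^2/\ell,\qquad b_j^2\operatorname{tr}\Gamma^{-1}\le(2-\delta)\ell+o(1).\tag{16}$$

If $k_0\ge(1+\delta/6)n$, take $k=k_0$, and (16) follows from (O2).

Otherwise (15) gives $q_j\ge\delta n/(12\ell)$, which proves the first part of (16). Take $k=\min\{k_0,\lfloor(1-\delta/12)n\rfloor\}$. Then $k\ge k_0-\delta n/4-1$, so $n-k\le(2-\delta)\ell q_j$. By (O2), $b_j^2\operatorname{tr}\Gamma^{-1}\le(n-k)/q_j+o(1)$, which proves the second part.

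Condition on $Z_1,\dots,Z_{j-1}$ satisfying (16). Then

$$\tilde y=y-\sum_{i<j}b_iZ_i\sim N(0,\Gamma).$$

Call the indices $j,\dots,s$ *weak*. Put $w=s-j+1$ and $m=\lceil w/\ell^2\rceil$, so that $m\le w$ and $m=o(n/\ell)$.

*Step 2: deleting columns.* For a set $I$ of $m$ weak indices, delete the columns of all the other weak indices, keeping $y$ unchanged. Let $E_I$ be the event that the list for these reduced data contains $\pi(I)$.

If the original list contains at least $m$ weak variables, let $I$ index the first $m$ of them. By Definition 3.1, $E_I$ occurs. It is therefore enough to show that $\sum_IP(E_I)\to0$.

*Step 3: change of measure.* Fix $I$. Let $P_0$ be the law under which $(Z_i)_{i\in I}$ is replaced in the reduced data by an independent copy, with $y$ unchanged. Under $P_0$, these columns are exchangeable with the $p-s$ null columns. Given the reduced data and the other positions, $\pi(I)$ is a uniform $m$-subset of $p-s+m$ positions. Hence

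$$P_0(E_I)\le\Big(\frac N{p-s}\Big)^m=e^{-(1-o(1))m\ell}.\tag{17}$$

The likelihood ratio $\Lambda=dP/dP_0$ of the reduced data and positions depends only on $\tilde y$ and $\sum_{i\in I}b_iZ_i/\|b_I\|$. In an eigenbasis of $\Gamma$, with eigenvalues $\gamma_l$, these two vectors form $n$ independent Gaussian pairs. Their squared correlations are $r_l^2=\|b_I\|^2/\gamma_l$. By (16),

$$\max_lr_l^2=o(1),\qquad\sum_lr_l^2\le(2-\delta+o(1))m\ell.$$

For one pair with correlation $r$, rotation by 45 degrees shows that the log-likelihood ratio under $P$ is distributed as

$$-\tfrac12\log(1-r^2)+\tfrac r2(\zeta_1^2-\zeta_2^2),$$

with $\zeta_1,\zeta_2$ independent $N(0,1)$. Taking $\alpha=\delta/2$, we obtain

$$E_0\Lambda^{1+\alpha}=\prod_l(1-r_l^2)^{-\alpha/2}(1-\alpha^2r_l^2)^{-1/2}\le\exp\{\alpha(1-\delta^2/4+o(1))m\ell\}.$$

Hölder's inequality and (17) give

$$P(E_I)\le(E_0\Lambda^{1+\alpha})^{1/(1+\alpha)}P_0(E_I)^{\alpha/(1+\alpha)}\le e^{-c'm\ell},$$

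where $c'>0$ depends only on $\delta$. There are $\binom wm\le(e\ell^2)^m$ sets $I$, so the sum tends to zero. ■

The next bound holds for every estimator. It extends the single-swap comparison of [19].

**Proposition 3.3:** *Assume (4) and $n\le(1-\delta)n_2$. Suppose that either $s=o(n)$ or $n\ge(1-\delta/2)n_1$. Then $\inf_{\beta\in\mathcal B}P_\beta(\widehat{\mathcal A}=\mathcal A)\to0$ for every estimator $\widehat{\mathcal A}$.*

**Proof:** Put $Y=n_2-s$. Either hypothesis gives $\log p=o(n)$ and $Y\ge\delta n/2$, so $\sigma>0$. Let $j$ attain the maximum in $n_2$, and put $w=s-j+1$. Comparison with the index $s$ shows that $b_j\le2b_s$.

If $s=o(n)$, take $k=0$. Otherwise $R_i/b_i^2\le n/L$ for all $i$, and in particular $\sigma^2\le nb_s^2/L$. By (O1), there are $k_0=s-o(n)$ magnitudes at least $b_s\log^3p$. We then take $k=\min\{k_0,\lfloor(1-\delta/4)n\rfloor\}$.

In both cases $k<j$. Since $n-s\le(1-\delta/2)Y-\delta n/2$, we also have

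$$\delta n/4\le n-k\le(1-\delta/2)Y.$$

Let $\Gamma=\Gamma(\sigma^2)$ and $\tau^2=\operatorname{tr}\Gamma^{-1}$. By (O2), w.h.p. $\sigma^2\tau^2=(1+o(1))(n-k)$. Hence

$$b_j\tau\le\big(\sqrt{1-\delta/2}+o(1)\big)\big(\sqrt{2\log p}+\sqrt{2\log w}\big).\tag{18}$$

Reveal $\pi(1),\dots,\pi(k)$. The posterior weight of an assignment $\pi$ is proportional to $\exp(-e^T\Gamma^{-1}e/2)$, where $e=y-\sum_ib_iX_{\pi(i)}$. For the true assignment, given the revealed columns, $e\sim N(0,\Gamma)$ is independent of all other columns. Their scores

$$\zeta_l=X_l^T\Gamma^{-1}e/\|\Gamma^{-1}e\|$$

are therefore independent $N(0,1)$. By (G2), w.h.p. $\|\Gamma^{-1}e\|=(1+o(1))\tau$ and

$$(X_l-X_{l'})^T\Gamma^{-1}(X_l-X_{l'})=(2+o(1))\tau^2$$

for all pairs of distinct unrevealed columns. Moving a coefficient $b_i$, $i\ge j$, from $\pi(i)$ to a null position $l$ thus changes the log-weight by

$$b_i\|\Gamma^{-1}e\|\{\zeta_l-\zeta_{\pi(i)}-(1+o(1))b_i\tau\}.$$

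W.h.p., some $i\ge j$ has $-\zeta_{\pi(i)}\ge\sqrt{2\log w}-\log^{1/4}p$, and at least $\log p$ null positions have $\zeta_l\ge\sqrt{2\log p}-\log^{1/4}p$. By (18), the true assignment is then *improvable*: at least $\log p$ single moves to unused positions increase its weight.

Fix the data and a set $\widehat{\mathcal A}$ of size $s$. An assignment obtained by one such move from an assignment with support $\widehat{\mathcal A}$ determines the latter uniquely. So the improvable assignments with support $\widehat{\mathcal A}$ have total posterior probability at most $1/\log p$. The probability of success is at most $1/\log p+o(1)$. ■

**Theorem 3.4 (Optimality among active-set algorithms):** *Assume (4), $\sigma\ge0$ and $n\le(1-\delta)n_c$. Every active-set algorithm with budget $N\le np^{o(1)}$ satisfies*

$$\inf_{\beta\in\mathcal B}P_\beta(\widehat{\mathcal A}=\mathcal A)\to0.$$

**Proof:** By passing to subsequences, we may treat the cases separately.

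Suppose $n>s\log^2p$. From (3), $n_1\le n_2+2sL=n_2+o(n)$. Hence $n\le(1-\delta/2)n_2$ and $s=o(n)$, and Proposition 3.3 applies with $\delta/2$.

Suppose $n\le s\log^2p$. We may increase the budget to $N'=\max(N,s)\le sp^{o(1)}$, for which $\log(p/N')=(1-o(1))L$. If $n\le(1-\delta/2)n_1$, Proposition 3.2 applies with $\delta/3$. Otherwise $n\le(1-\delta)n_2$, and Proposition 3.3 applies. ■

**Remark 3.1:** The number $n_1$ is a limit for this class of algorithms, not an information-theoretic limit. Without noise, exhaustive search over all $p$ columns recovers a fixed $s$-sparse vector almost surely from $s+1$ observations.

### 3.3. Computational complexity

Use the third solver of Lemma 2.1 with warm starts. On the events in the proof of Theorem 2.2, inequality (9) gives $Q(\beta^{g-1})=O(nt_g^2)$. Each stage therefore takes one pass over $X$ and $O(n\log^2p)$ inner steps, each of cost $O(n^2)$. Including refitting, Algorithm 1 uses

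$$O\{(G+\log p)(np+n^3\log^2p)\}$$

arithmetic and scalar thresholding operations w.h.p.

### 3.4. Influence of the dynamic range

**Corollary 3.5:** *Assume (4).*

1. *If all magnitudes equal $b$, then*
$$n_c\sim\max\Big\{2\Big(s+\frac{\sigma^2}{b^2}\Big)\log\frac ps,\ \frac{2\sigma^2}{b^2}\big(\sqrt{\log p}+\sqrt{\log s}\big)^2\Big\}.$$
2. *If $b_i=b_s\,\mathrm{DR}^{(s-i)/(s-1)}$ with $0<\log\mathrm{DR}=o(s)$, and $\sigma^2\log p=o(sb_s^2)$, then*
$$n_c\sim s\Big\{1+\frac{1-\mathrm{DR}^{-2}}{\log\mathrm{DR}}\log\frac ps\Big\}.$$

**Proof:** In the first case, the maximum in $n_1$ is attained at $j=1$, and $s=o(n_1)$.

In the second case, the noise contributes $o(s)$ to (3). With $q=\mathrm{DR}^{-2/(s-1)}$,

$$\sum_{i\ge j}\frac{b_i^2}{b_j^2}=\frac{1-q^{s-j+1}}{1-q}\le\frac{1-q^s}{1-q}\sim\frac{s(1-\mathrm{DR}^{-2})}{2\log\mathrm{DR}}.$$

This gives the upper estimate. It is attained asymptotically at $j=1$ when $\mathrm{DR}$ is bounded, and at $j=s-\lceil s/\sqrt{\log\mathrm{DR}}\rceil$ when $\mathrm{DR}\to\infty$. Passing to subsequences completes the proof. ■

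At $\mathrm{DR}=10$, the value used in [2], the low-noise threshold is about $0.43\,s\log(p/s)$. Basis pursuit needs about 4.65 times as many observations. At $\mathrm{DR}=(p/s)^\nu$ with $\nu>0$ fixed, the threshold is asymptotically $(1+1/\nu)s$, so the logarithmic factor disappears.

## 4. Concluding remarks

For Gaussian designs satisfying (4), the number $n_c$ is the sharp sample size for exact recovery by active-set algorithms with at most $np^{o(1)}$ activations. Under the conditions of Theorem 2.2, SICA continuation with refitting attains it, whichever admissible point the solver returns at each stage. Within this class, no change of penalty, grid or solver improves the leading constant.

The results are asymptotic and assume independent Gaussian columns. The upper bound also uses a small shape parameter and a known bound on the noise level. ADMM run on all $p$ columns, as in [2], uses inactive columns in its linear solve and is covered by neither theorem. We have not determined whether a polynomial-time algorithm outside Definition 3.1 can succeed uniformly on $\mathcal B$ below $n_c$.
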